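# Smooth disturbances and resonant exponents in the fixed-time forward-backward dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the fixed-time stable forward-backward dynamical system for $0\in A(x)+B(x)$ still has a single trajectory from each initial point when a time-dependent disturbance is added. The answer depends on the arithmetic of its sublinear exponent $\kappa_1$. In dimension at least three, trajectories are unique for all admissible generalized monotone operators and all $C^\infty$ disturbances if and only if $a=\kappa_1/(1-\kappa_1)$ is not an integer. In that case any Hölder order above $a$ suffices, and order $a$ does not. If $a$ is an integer, a polynomial disturbance can destroy uniqueness even for a strongly convex minimization problem. We also find the exact condition on the monotonicity moduli, the Lipschitz constant and the step size under which all continuous disturbances preserve uniqueness. Consequences for the Euler scheme, optimization problems and variational inequalities are given.

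## 1 Introduction

Throughout, $H=\mathbb R^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given $A:H\to2^H$ and $B:H\to H$, consider the problem of finding $x^*$ with
$$0\in A(x^*)+B(x^*).\tag{1}$$
It includes constrained optimization problems (COPs), mixed variational inequality problems (MVIPs) and variational inequality problems (VIPs).

Some dynamical systems reach their equilibrium in finite time [2], and even in a time bounded independently of the initial point [14]. Such fixed-time systems were designed for unconstrained minimization in [10] and for MVIPs in [9]. Tran, Hai, An and Vuong [17] treated (1) for operators whose monotonicity moduli may be negative. Their system is $\dot x=-G(R(x))$, where
$$R(x)=x-J_{\lambda A}(x-\lambda B(x)),\qquad G(u)=c_1|u|^{\kappa_1-1}u+c_2|u|^{\kappa_2-1}u.\tag{2}$$
Here $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$, $G(0)=0$, $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$.

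This vector field is not Lipschitz at $x^*$. Its trajectories are nevertheless unique in forward time, because none can leave $x^*$ [9, Proposition 2]. The same holds with time-varying gains [11, 12]. The robustness results in [11, 12] concern disturbances bounded by a multiple of $|x-x^*|$, under which $x^*$ remains an equilibrium.

An external disturbance leads instead to
$$\dot x=-G(R(x))+v(t),\tag{3}$$
and can push the state away from $x^*$. This situation cannot be avoided, since the undisturbed system brings every trajectory exactly to that singular point. We therefore ask: *does (3) determine the trajectory, at least when $v$ is smooth?*

With $\dot p=-v$ and $y=x+p$, system (3) becomes the doubly nonlinear equation $G^{-1}(\dot y)+R(y-p(t))=0$. The classical uniqueness theorem for such equations requires one of the two operators to be linear and symmetric [4], and uniqueness can fail in general; see [13, Section 3]. Non-uniqueness caused by oscillating inputs is also known for reflection and complementarity problems [1, 16]. To our knowledge, neither a sharp regularity threshold for (3) nor an arithmetic obstruction has been found before.

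Put $a=\kappa_1/(1-\kappa_1)$. We call $\kappa_1$ *resonant* if $a$ is an integer, that is, if $\kappa_1\in\{\frac12,\frac23,\frac34,\dots\}$. Our contributions are the following.

1. For non-resonant $\kappa_1$, every disturbance of Hölder order greater than $a$ gives unique trajectories, whatever its set of zeros (Theorem 3.6). The order $a$ is sharp.
2. For resonant $\kappa_1$, a polynomial disturbance $t^av_0$ produces two trajectories from the minimizer of a strongly convex function on $\mathbb R^3$ (Theorem 3.8). For $\kappa_1=\frac12$ this disturbance is a ramp. Such an example is impossible when $R$ is differentiable at $x^*$.
3. We determine exactly which constants of the operators guarantee uniqueness for all continuous disturbances (Theorem 3.10).

The proofs adapt several known ideas. Treating the times near the zeros of a Hölder coefficient separately is familiar from weakly hyperbolic equations [5]. Logarithmic time was used to study non-Lipschitz singularities in [7]. The planar mechanism in our examples is jump resonance [8], and the reduction to complex numbers in Theorem 3.10 is in the spirit of [15].

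Section 2 collects preliminary facts, and Section 3 contains the main results. Section 4 treats the forward Euler scheme. Sections 5 and 6 give applications and an explicit example, and Section 7 concludes.

## 2 Preliminaries

If $n=1$, then $G\circ R$ is increasing under assumption (A) below, and uniqueness is immediate. We assume $n\ge2$.

### 2.1 Monotone operators

An operator $A$ is *$\mu$-monotone*, for $\mu\in\mathbb R$, if $\langle x-y,u-u'\rangle\ge\mu|x-y|^2$ whenever $u\in A(x)$ and $u'\in A(y)$. It is *maximal* if it has no proper $\mu$-monotone extension. Our standing assumption is that of [17].

**(A)** $A$ is maximal $\mu_A$-monotone, $B$ is $\mu_B$-monotone and $L$-Lipschitz, and $\lambda>0$ satisfies $1+\lambda\mu_A>0$ and $2(\mu_A+\mu_B)+\lambda\mu_A^2-\lambda L^2>0$.

**Lemma 2.1** ([6, 17]). *Under (A), $J_{\lambda A}$ is single-valued, everywhere defined and $(1+\lambda\mu_A)$-cocoercive. The map $\mathrm{Id}-R$ is Lipschitz with constant*
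$$\delta=\frac{\sqrt{1-2\lambda\mu_B+\lambda^2L^2}}{1+\lambda\mu_A}<1,$$
*and its fixed point is the unique solution $x^*$ of (1).*

With $m=1-\delta$ and $\Lambda=1+\delta$, it follows that
$$\langle R(x)-R(y),x-y\rangle\ge m|x-y|^2,\qquad |R(x)-R(y)|\le\Lambda|x-y|.\tag{4}$$
We translate coordinates so that $x^*=0$. By *the data* we mean $n,m,\Lambda,c_1,c_2,\kappa_1,\kappa_2$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the data.

### 2.2 The gain and the Hölder classes

We write
$$\kappa=\kappa_1,\qquad \beta=\frac1{1-\kappa},\qquad a=\beta-1=\kappa\beta,\qquad k=\lceil a\rceil-1 .$$
Thus $k<a\le k+1$ and $1/a=1/\kappa-1$. For an interval $I$, of length $|I|$, set
$$[v]_{a,I}=\sup_{s\ne t\in I}\frac{|v^{(k)}(t)-v^{(k)}(s)|}{|t-s|^{a-k}} .$$
The class $\mathcal H^a$ consists of the $C^k$ functions for which this is finite on compact intervals. We define $\mathcal H^\sigma$ in the same way for every $\sigma>0$. For example, $\mathcal H^1$ is the class of locally Lipschitz functions. For real $\Omega$, the function $t^{a+i\Omega}$ belongs to $\mathcal H^a$ on $[0,\infty)$.

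Let $g(r)=c_1r^{\kappa}+c_2r^{\kappa_2}$ and $G_0(u)=|u|^{\kappa-1}u$. Then $G$ is the gradient of the convex function $\mathcal G(u)=\int_0^{|u|}g$. For $r=|u|>0$ and $\hat u=u/r$,
$$\nabla G(u)=\frac{g(r)}r\Big(\mathrm{Id}-\Big(1-\frac{rg'(r)}{g(r)}\Big)\hat u\hat u^{T}\Big).\tag{5}$$
On the ball of radius $\Lambda+2g^{-1}(1)$, for $u\neq0$, we therefore have
$$\begin{gathered}c|u|^\kappa\le|G(u)|\le C|u|^\kappa,\qquad |\nabla^2G(u)|\le C|u|^{\kappa-2},\\ c|u|^{\kappa-1}\mathrm{Id}\preceq\nabla G(u)\preceq C|u|^{\kappa-1}\mathrm{Id}.\end{gathered}\tag{6}$$
On the same ball,
$$\begin{aligned}|G(u)-G(u')|&\le C|u|^{\kappa-1}|u-u'|,\\ \langle G(u)-G(u'),u-u'\rangle&\ge c(|u|+|u'|)^{\kappa-1}|u-u'|^2.\end{aligned}\tag{7}$$
The second inequality follows by integrating along the segment. So does the first if $|u-u'|\le|u|/2$. Otherwise the first follows from $|G(u)|+|G(u')|\le C|u-u'|^\kappa$.

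Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=\frac{1-\kappa}{1+\kappa}$, so that $\cos\alpha=\frac{2\sqrt\kappa}{1+\kappa}$.

**Lemma 2.2.** *There is $r_0>0$ such that the following holds for all $p,e\in H$.*

1. *If $\langle p,e\rangle\ge\sin\alpha\,|p||e|$, then $\langle\nabla G(u)p,e\rangle\ge0$ for $0<|u|\le r_0$.*
2. *Otherwise, $\langle\nabla G_0(u)p,e\rangle<0$ for some $u\ne0$.*

*Proof.* The maximum of $\langle\hat u,p\rangle\langle\hat u,e\rangle$ over unit vectors is $\frac12(\langle p,e\rangle+|p||e|)$. Hence
$$\min_{|\hat u|=1}\langle\nabla G_0(\hat u)p,e\rangle=\tfrac{1+\kappa}2\langle p,e\rangle-\tfrac{1-\kappa}2|p||e|.$$
For small $r$ we have $rg'(r)/g(r)\in[\kappa,1]$. By (5), $\nabla G(u)$ is then a nonnegative combination of $\mathrm{Id}$ and $\nabla G_0(\hat u)$. Both claims follow. ∎

### 2.3 Solutions and stability

Disturbances $v:[0,\infty)\to H$ are always continuous, and solutions are $C^1$. We first record a standard estimate.

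**Proposition 2.3.** *System (3) has a solution from every initial point, and all solutions extend to all later times. If $|v|\le\bar v$, every solution on $[0,\infty)$ satisfies*
$$g(m|x(t)|)\le\frac{2\Lambda\bar v}{m}\qquad\text{for } t\ge T_{\max}:=\frac{2\Lambda}{m^2}\int_0^\infty\frac{dr}{g(r)}.$$

*Proof.* Local existence is Peano's theorem. By (4), wherever $x\ne0$,
$$\frac d{dt}|x|\le-\frac m\Lambda g(m|x|)+|v|\le-c_0|x|^\kappa+|v|,\qquad c_0=\frac{c_1m^{1+\kappa}}\Lambda.\tag{8}$$
This excludes blow-up. While the asserted bound fails, $r=m|x|$ satisfies $\dot r\le-\frac{m^2}{2\Lambda}g(r)$, which gives the claim. ∎

For $v=0$ this is fixed-time stability for every $\kappa_1\in(0,1)$; compare [11].

**Definition 2.4.** A time $t_0$ is a *branching time* if two solutions of (3) agree at $t_0$ but on no interval $[t_0,t_0+T]$ with $T>0$. The system has *unique trajectories* if it has no branching time.

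The field is locally Lipschitz away from $0$, so solutions can branch only at the point $0$.

A *sink* of a vector field $Z$ is a zero near which $Z$ is $C^1$ and at which all eigenvalues of $\nabla Z$ have negative real part.

**Lemma 2.5.** *A sink $\xi_0$ of $Z$ has arbitrarily small compact neighbourhoods $U$ with the following property. There is $\varepsilon>0$ such that, whenever $E$ is continuous on $(-\infty,\tau_0]\times U$ and $|E|\le\varepsilon$, the equation $\xi'=Z(\xi)+E(\tau,\xi)$ has a solution $(-\infty,\tau_0]\to U$.*

*Proof.* Let $U$ be a small sublevel set of a strict quadratic Lyapunov function. For small $\varepsilon$, the field $Z+E$ points strictly inward on $\partial U$. Solutions starting from $\xi_0$ at the times $\tau_0-j$ therefore stay in $U$ up to time $\tau_0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution as $j\to\infty$. ∎

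## 3 Disturbed forward-backward dynamical systems and uniqueness

A disturbance of size $|w|$ has the relaxation time $|w|^{1/a}$. We show that two solutions approach each other when $v$ stays almost constant for many relaxation times. For smooth $v$, this gain outweighs their possible separation near the zeros of $v$. The borderline disturbance $t^av_0$, whose relaxation time is proportional to $t$, then provides the counterexample.

### 3.1 Almost constant disturbances

Let $x,y$ be solutions on $J=[t_1,t_2]$ with values in the unit ball, and let $d=x-y$. By (4), (7) and Gronwall's lemma,
$$|d(t_2)|\le\exp\Big(C\int_J|x|^{\kappa-1}dt\Big)|d(t_1)|\tag{9}$$
whenever the integral is finite.

**Lemma 3.1.** *Let $0<|w|\le1$ and $|v-w|\le|w|/2$ on $J$. Put $X=|J||w|^{-1/a}$. Every solution on $J$ satisfies*
$$\int_J|x|^{\kappa-1}dt\le C(X+X^\kappa).$$

*Proof.* Choose $c'\in(0,1]$, depending only on the data, such that $|G(R(x))|\le|w|/4$ on the ball of radius $\rho=c'|w|^{1/\kappa}$. In this ball,
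$$|\dot x|\le2|w|,\qquad \langle\dot x,w/|w|\rangle\ge|w|/4.$$

Suppose first that $X\le c'/4$, that is, $2|w||J|\le\rho/2$. If $|x|\ge\rho/2$ on $J$, the integral is at most $CX$. Otherwise $x$ stays in the ball throughout $J$. Then $|x(t)|\ge|w||t-t_*|/4$, where $t_*$ minimizes $|\langle x,w\rangle|$ on $J$. The integral is therefore at most $C|w|^{\kappa-1}|J|^\kappa=CX^\kappa$.

If $X>c'/4$, split $J$ into at most $8X/c'$ intervals of the first kind. ∎

**Lemma 3.2.** *There are $\vartheta\in(0,\frac12]$ and $c_*>0$, depending only on the data, such that for each $K>0$ there is $C_K\ge1$ with the following property. Let $0<|w|\le1$ and $|v-w|\le\vartheta|w|$ on $J=[t_1,t_2]$. If two solutions satisfy $|x|,|y|\le\min\{1,K|w|^{1/\kappa}\}$ on $J$, then*
$$|d(t_2)|\le C_K\,e^{-c_*X}|d(t_1)|,\qquad X=|J||w|^{-1/a}.$$

*Proof.* Let $\bar u=G^{-1}(w)$ and $P=\nabla G(\bar u)$. By (6), $|\bar u|$ is comparable to $|w|^{1/\kappa}$, and the condition number of $P$ is at most $C$.

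*Step 1: contraction near $\bar u$.* Suppose that $R(x)$ and $R(y)$ lie within $\eta|\bar u|$ of $\bar u$, where $\eta\le\frac12$. By (6),
$$G(R(x))-G(R(y))=(P+E)(R(x)-R(y)),\qquad |P^{-1}E|\le C\eta .$$
Fix $\eta$ with $C\eta\Lambda\le m/2$. By (4), the function $W=\langle P^{-1}d,d\rangle$ then satisfies
$$\dot W\le-m|d|^2\le-2c_*|w|^{-1/a}W\tag{10}$$
for a suitable $c_*>0$.

*Step 2: entry into this neighbourhood.* Put
$$D(u)=\mathcal G(u)-\mathcal G(\bar u)-\langle w,u-\bar u\rangle,\qquad z=|u-\bar u|/|\bar u|.$$
By (7),
$$cz^2(1+z)^{\kappa-1}\le\frac{D(u)}{|w||\bar u|}\le Cz^2,\qquad |G(u)-w|\ge cz(1+z)^{\kappa-1}|w|.$$
Both lower bounds increase with $z$. Hence there are $\eta_1,\eta_2>0$, depending only on the data, such that
$$D(u)\le\eta_1|w||\bar u|\ \Rightarrow\ z\le\eta,\qquad D(u)\ge\eta_1|w||\bar u|\ \Rightarrow\ |G(u)-w|\ge\eta_2|w|.$$
Set $\vartheta=\min\{\frac12,\frac{m\eta_2}{4\Lambda}\}$.

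The function $u(t)=R(x(t))$ is Lipschitz. By (4), $\langle\dot u,\dot x\rangle\ge m|\dot x|^2$ and $|\dot u|\le\Lambda|\dot x|$ almost everywhere. Since $G(u)-w=(v-w)-\dot x$, we obtain
$$\frac d{dt}D(u)\le|\dot x|\big(\Lambda\vartheta|w|-m|\dot x|\big).$$
When $D(u)\ge\eta_1|w||\bar u|$, we have $|\dot x|\ge\eta_2|w|/2$, so the right-hand side is at most $-m\eta_2^2|w|^2/8$.

Initially $D(u)\le C(1+K)^2|w||\bar u|$. Thus $z\le\eta$ at all times in $J$ after $t_1+C(1+K)^2|w|^{1/a}$. The same holds for $y$.

Up to that time, (9) and Lemma 3.1 bound the growth of $|d|$ by a factor depending only on $K$ and the data. Afterwards (10) applies. ∎

### 3.2 Uniqueness analysis for smooth disturbances

The first part of the next lemma is a classical sublevel set estimate; compare [3].

**Lemma 3.3.** *Let $k\ge1$. There are $e_0\in(0,1)$ and $C_0$, depending only on the data, with the following property. Let $\omega:[0,1]\to H$ satisfy $\max|\omega|=1$ and $[\omega]_{a,[0,1]}\le e_0$, and let $0<\varepsilon\le1$.*

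1. *The set $\{|\omega|\le\varepsilon\}$ is covered by at most $C_0$ closed subintervals of length at most $C_0\varepsilon^{1/k}$.*
2. *The set $\{\varepsilon/2<|\omega|\le\varepsilon\}$ has such a cover in which each interval $J$ carries a vector $w_J$ with $\varepsilon/2<|w_J|\le\varepsilon$ and $|\omega-w_J|\le\vartheta|w_J|$ on $J$.*

*Proof.* (1) The function $\omega$ is within $e_0$, in $C^k$, of its Taylor polynomial of degree $k$ at $0$. On polynomials $q$ of degree at most $k$, the norms $\max_{[0,1]}|q|$ and $\max_{i,\,j\le k}|q_i^{(j)}(s)|$ are equivalent, uniformly in $s\in[0,1]$.

For small $e_0$ it follows that $\|\omega\|_{C^k}\le C$, and that at every point $|\omega_i^{(j)}|\ge2c$ for some coordinate $i$ and some $j\le k$. These derivatives have a fixed modulus of continuity. Hence $[0,1]$ splits into at most $C$ intervals, on each of which one inequality $|\omega_i^{(j)}|\ge c$ holds throughout.

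The claim is trivial for $\varepsilon\ge c$. Let $\varepsilon<c$ and consider one of these intervals. If $j=0$, it does not meet $\{|\omega|\le\varepsilon\}$. If $j\ge1$, Rolle's theorem shows that $\{|\omega_i|\le\varepsilon\}$ has at most $2j+1$ components in it. On a component of length $\ell$, the mean value theorem for the $j$-th difference gives $c(\ell/j)^j\le2^j\varepsilon$. Thus $\ell\le C\varepsilon^{1/k}$.

(2) Let $I$ be an interval from (1), and let $q$ be the Taylor polynomial of $\omega$ of degree $k$ at a point of $I$. Since $a>k$, after decreasing $e_0$ we have
$$|\omega-q|\le e_0|I|^a\le\vartheta\varepsilon/8\quad\text{on } I.$$
Put $\rho=\vartheta\varepsilon/(4\sqrt n)$. Cut $I$ wherever a nonconstant coordinate of $q$ takes a value in $\rho\mathbb Z\cap[-3\varepsilon,3\varepsilon]$. This gives at most $C$ closed pieces.

Keep those pieces $J$ that contain a point $s_0$ with $\varepsilon/2<|\omega(s_0)|\le\varepsilon$. On such a piece each coordinate of $q$ varies by at most $\rho$. Hence $|\omega-\omega(s_0)|\le\vartheta\varepsilon/2$ on $J$, and we take $w_J=\omega(s_0)$. ∎

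For $k=0$ we set $e_0=\vartheta$.

**Proposition 3.4.** *For each $K_0>0$ there is $N_0\ge1$ such that the following holds for $N\ge N_0$. Let $I=[t_1,t_1+h]$ with $0<h\le1$, and suppose that*
$$\bar v:=\max_I|v|=(h/N)^a,\qquad [v]_{a,I}\le e_0N^{-a}.$$
*If two solutions satisfy $|x|,|y|\le\min\{1,K_0\bar v^{1/\kappa}\}$ on $I$, then $|d(t_1+h)|\le\frac12|d(t_1)|$.*

*Proof.* The function $\omega(s)=v(t_1+hs)/\bar v$ has $\max|\omega|=1$ and $[\omega]_{a,[0,1]}\le e_0$. We identify subintervals $J$ of $[0,1]$ with their images in $I$. For the vector $w=\bar vw_J$, the quantity $X$ of Lemmas 3.1 and 3.2 is then $N|J||w_J|^{-1/a}$.

If $k=0$, Lemma 3.2 applies on all of $I$ with $X=N$, and the claim follows.

Let $k\ge1$. Call the intervals of Lemma 3.3(2) with $\varepsilon=2^{-l}$ the intervals of *level* $l$. Fix an integer $l_0\ge1$, and cut $[0,1]$ at the endpoints of all intervals of levels $0,\dots,l_0-1$. This gives at most $2C_0l_0+1$ pieces. A piece is *good* if it lies in one of these intervals, and *bad* otherwise.

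The interiors of the bad pieces lie in $\{|\omega|\le2^{-l_0}\}$, so their total length is at most $C_0^22^{-l_0/k}$. Up to the null set $\{\omega=0\}$, they are covered by the intervals of levels $l\ge l_0$. At level $l$,
$$X\le CN2^{-l\varsigma},\qquad \varsigma=\frac1k-\frac1a>0 .$$
Summing Lemma 3.1 over these levels and using (9), we find that the bad pieces together multiply $|d|$ by at most $\exp(CN2^{-l_0\kappa\varsigma})$.

On a good piece $J$, Lemma 3.2 applies with $K=K_02^{l_0/\kappa}$ and $X\ge N|J|$. The total factor is therefore at most
$$C_K^{2C_0l_0+1}\exp\Big(N\big[C2^{-l_0\kappa\varsigma}-c_*(1-C_0^22^{-l_0/k})\big]\Big).$$
Choose $l_0$ so that the square bracket is at most $-c_*/2$, and then take $N_0$ large. ∎

We can now locate all possible branching times.

**Theorem 3.5.** *Assume (A). There is $\varepsilon_*>0$, depending only on the data, such that if $v\in\mathcal H^a$ and $t_0$ is a branching time of (3), then*
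$$v(t_0)=\dots=v^{(k)}(t_0)=0\qquad\text{and}\qquad[v]_{a,[t_0,t_0+T]}>\varepsilon_*\ \text{ for every }T>0 .$$

*Proof.* Take $t_0=0$. Let $x,y$ be the branching solutions, so that $x(0)=y(0)=0$.

*Step 1: the derivatives vanish.* Otherwise $v(t)=t^j(w_0+o(1))$ with $j\le k$ and $w_0\ne0$. Choose $\theta\in(0,1)$ with $\theta^j\ge3/4$. For small $s$, Lemma 3.1 applies on $[\theta s,s]$ with $w=s^jw_0$ and $X=O(s^{1-j/a})$. Since $j<a$, summing over a geometric sequence of values of $s$ shows that $|x|^{\kappa-1}$ is integrable near $0$. By (9), $x=y$ near $0$, a contradiction.

*Step 2: choice of an interval.* Define $K_0$ by $c_0K_0^\kappa=2$, with $c_0$ from (8). Put
$$N=\max\{N_0,\beta K_0\},\qquad \varepsilon_*=e_0N^{-a}.$$
Suppose that $[v]_{a,[0,T]}\le\varepsilon_*$ for some $T$, which we may take at most $1$. By Step 1 and Taylor's formula, $|v(s)|\le\varepsilon_*s^a$ on $[0,T]$.

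Let $t$ maximize $|d|$ on $[0,T]$, so that $d(t)\ne0$. Let $h$ be the largest number in $[0,t]$ such that
$$\max_{[t-h,t]}|v|\ge(h/N)^a.$$
Since $e_0<1$, we have $h<t$, and equality holds by continuity. With $\ell(s)=\max\{h,t-s\}$, maximality of $h$ gives $|v(s)|\le(\ell(s)/N)^a$ on $[0,t]$.

*Step 3: a barrier.* Let $b(s)=K_0(\ell(s)/N)^\beta$. Since $N\ge\max\{1,\beta K_0\}$, we have $b\le1$ and $\dot b\ge-(\ell/N)^a$ almost everywhere. Wherever $|x|>b$, inequality (8) gives
$$\frac d{ds}|x|\le-c_0b^\kappa+(\ell/N)^a=-(\ell/N)^a\le\dot b .$$
As $x(0)=0$, it follows that $|x|\le b$ on $[0,t]$. Likewise $|y|\le b$.

If $h=0$, then $b(t)=0$ and $d(t)=0$, which is impossible. If $h>0$, Proposition 3.4 applies on $[t-h,t]$ and gives $|d(t)|\le\frac12|d(t-h)|$. This contradicts the choice of $t$. ∎

For a smooth function, the seminorm in Theorem 3.5 tends to $0$ with $T$ unless $a$ is an integer. This is the source of the arithmetic condition.

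**Theorem 3.6.** *Assume (A). System (3) has unique trajectories in each of the following cases.*

1. *$a$ is not an integer, and $v\in\mathcal H^\sigma$ for some $\sigma>a$.*
2. *$a$ is an integer, $v\in C^a$, and $v$ has no zero of order exactly $a$.*
3. *$a$ is an integer, $v\in C^a$, and $R$ is differentiable at $x^*$.*

*Proof.* In case 1, $v^{(k)}$ is locally Hölder with exponent $\min\{\sigma-k,1\}>a-k$. Hence $[v]_{a,[t_0,t_0+T]}\to0$ as $T\to0$. In cases 2 and 3 this seminorm tends to $|v^{(a)}(t_0)|$. Thus Theorem 3.5 settles cases 1 and 2.

In case 3 it remains to exclude branching at $t_0=0$ when $v(t)=t^a(w+o(1))$ with $w\neq0$. Let $M=\nabla R(0)$. By (4), $\langle Me,e\rangle\ge m|e|^2$ for all $e$. The map $\beta M^{-1}+c_1G_0$ is continuous and strongly monotone, so there is $u_0\neq0$ with
$$\beta M^{-1}u_0+c_1G_0(u_0)=w.$$

Let $x$ be any solution with $x(0)=0$. By (8), $x(t)=O(t^\beta)$. Put $\tau=\log t$, $u=t^{-\beta}Mx$ and $\Delta=c_1(G_0(u)-G_0(u_0))$. As $\tau\to-\infty$, the function $u$ is bounded and
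$$\frac{du}{d\tau}=-\beta(u-u_0)-M\Delta+o(1).$$
Let
$$D_0=\frac{c_1}{1+\kappa}\big(|u|^{1+\kappa}-|u_0|^{1+\kappa}\big)-c_1\langle G_0(u_0),u-u_0\rangle.$$
Convexity gives $0\le D_0\le\langle\Delta,u-u_0\rangle$. Therefore $dD_0/d\tau\le-\beta D_0+o(1)$. Since $D_0$ is bounded, integration from $-\infty$ shows that $D_0\to0$ as $\tau\to-\infty$. By strict convexity $u\to u_0$, and so $t^{-\beta}R(x(t))\to u_0$ as $t\to0$.

For two such solutions and $P_0=c_1\nabla G_0(u_0)$, it follows that
$$G(R(x))-G(R(y))=t^{-1}(P_0+o(1))(R(x)-R(y)).$$
By (4), $\langle P_0^{-1}d,d\rangle$ is nonincreasing for small $t>0$. Hence $d=0$ near $0$. ∎

### 3.3 Branching at the critical regularity

We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.7.** *Let $M$ be a real $2\times2$ matrix with positive definite symmetric part. Suppose that $\langle Me,e\rangle<\sin\alpha\,|Me||e|$ for some $e$. Then there are $\Omega\in\mathbb R$ and $w\ne0$ such that*
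$$\xi'=w-(\beta+i\Omega)\xi-G_0(M\xi)\tag{11}$$
*has two distinct nonzero sinks.*

*Proof.* Let $\Phi(\xi)=(\beta+i\Omega)\xi+G_0(M\xi)$. For $\xi\neq0$, the matrix $P=\nabla G_0(M\xi)$ is symmetric and positive definite, and
$$\operatorname{tr}\nabla\Phi(\xi)=2\beta+\operatorname{tr}(P^{1/2}MP^{1/2})>0.$$

By Lemma 2.2, $\langle PMe,e\rangle<0$ at some $\xi_*\ne0$. Since $\nabla G_0$ is homogeneous of negative degree, we may shrink $\xi_*$ until $\beta|e|^2+\langle PMe,e\rangle<0$. Choose $\Omega$ to cancel the skew-symmetric part of $PM$ at $\xi_*$. Then $\nabla\Phi(\xi_*)$ is symmetric, with a negative eigenvalue and positive trace. Its determinant is therefore negative.

By the inverse function theorem and Sard's theorem, $\Phi$ has a regular value $w\ne0$ with a preimage of negative Jacobian. We have $\Phi(0)=0$ and $\Phi(\xi)=(\beta+i\Omega)\xi+o(|\xi|)$ at infinity. Hence $w$ has finitely many preimages, all nonzero, and the degree of $\Phi$ at $w$ on a large disc is $1$. At least two preimages thus have positive Jacobian. Since the trace is positive, they are sinks of (11). ∎

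A normalization is convenient. Suppose that $R$ is a positive multiple of a map $F$. A linear change of time turns (3) into
$$\dot x=-\big(1+c_3|F(x)|^{\kappa_2-\kappa}\big)G_0(F(x))+v(t)\tag{12}$$
for some $c_3>0$. This change multiplies a disturbance of the form $t^av_0$ or $t^{a+i\Omega}w$ by a constant.

**Theorem 3.8.** *For every $\kappa_1\in(0,1)$ there is a strongly convex function $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient, of class $C^\infty$ away from its minimizer $0$, with the following property. Let $A=0$ and $B=\nabla f$. For all $\lambda,c_1,c_2>0$ and $\kappa_2>1$ there are $v_0\in\mathbb R^3$ and $T>0$ such that*
$$\dot x=-G(R(x))+t^av_0,\qquad x(0)=0,$$
*has two solutions that differ from each other, and from $0$, at every $t\in(0,T]$.*

Assumption (A) holds here for all small $\lambda$. In the proof, the disturbance drives the third coordinate, which serves as a clock. The function $f$ converts the motion of this clock into the rotation in (11).

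*Proof.* *Step 1: a planar profile.* Let $S=\operatorname{diag}(1,Q)$, where $Q>1$ satisfies $2\sqrt Q/(1+Q)<\sin\alpha$. Lemma 3.7 applies to $M=S$ with $e=(\sqrt Q,1)$. It gives $\Omega$, $w$ and sinks $\xi_1,\xi_2$. Put
$$\nu=\Omega/\beta,\qquad \zeta_0=-w/(\beta+i\Omega),\qquad \zeta_j=\zeta_0+\xi_j\quad(j=1,2),$$
and
$$\Psi_1(\zeta)=\tfrac12\langle S(\zeta-\zeta_0),\zeta-\zeta_0\rangle+C_1,\qquad\Psi_2(\zeta)=Q|\zeta|^2 .$$
Take $C_1$ so large that $\Psi_1>\Psi_2+1$ near $\zeta_1$ and $\zeta_2$. Let $\chi$ be smooth and convex, with $\chi(s)=|s|$ for $|s|\ge1$, and define
$$\Psi=\tfrac12\big(\Psi_1+\Psi_2+\chi(\Psi_1-\Psi_2)\big).$$
Then $\Psi=\Psi_1$ near $\zeta_1$ and $\zeta_2$, and $\Psi=\Psi_2$ outside a compact set. Since $|\chi'|\le1$ and $\chi''\ge0$, we have $\nabla^2\Psi\succeq\mathrm{Id}$.

*Step 2: the function $f$.* On $\mathbb C\times\mathbb R$ define
$$f_0(z,\eta)=\begin{cases}\eta^2\Psi(\eta^{-1-i\nu}z),&\eta>0,\\ Q|z|^2,&\eta\le0.\end{cases}$$
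The difference $f_0-Q|z|^2$ is supported in a cone $|z|\le C\eta$, where its derivatives of order $j$ are $O(\eta^{2-j})$. So $f_0$ is smooth away from the origin, $\nabla f_0$ is Lipschitz, and $\nabla f_0(0)=0$. Moreover $\nabla_z^2f_0\succeq\mathrm{Id}$ away from the origin. The constants here depend only on $\kappa$.

For a large parameter $V$ let
$$f(z,y)=f_0(z,y/V)+\tfrac12V^{-3/2}y^2 .$$
Away from the origin, the Hessian form of $f$ at a vector $(e_z,e_y)$ is at least
$$|e_z|^2-2CV^{-1}|e_z||e_y|+(V^{-3/2}-CV^{-2})e_y^2 .$$
This is positive definite for large $V$. Hence $f$ is strongly convex, with minimizer $0$.

*Step 3: self-similar variables.* Since $R=\lambda\nabla f$, we work with (12) for $F=\nabla f$. We take $v(t)=(0,\beta Vt^a)$.

At the point $z=\eta^{1+i\nu}\zeta$, $y=V\eta$, with $\eta>0$, we have
$$\nabla_zf=\eta^{1+i\nu}\nabla\Psi(\zeta),\qquad\partial_yf=\eta\,e_V(\zeta),$$
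where
$$e_V(\zeta)=V^{-1/2}+V^{-1}\big(2\Psi(\zeta)-\langle\nabla\Psi(\zeta),(1+i\nu)\zeta\rangle\big).$$
Write $\eta=t^\beta\rho$, $\tau=\log t$ and $r_V=(|\nabla\Psi|^2+e_V^2)^{1/2}$. Since $\beta(\kappa-1)=-1$, system (12) becomes
$$\begin{aligned}\rho'&=\beta(1-\rho)-\phi\rho e_V/V,\\ \zeta'&=-\phi\nabla\Psi(\zeta)-(1+i\nu)\big(\beta/\rho-\phi e_V/V\big)\zeta,\end{aligned}\tag{13}$$
where primes denote derivatives in $\tau$ and
$$\phi=\big(1+c_3(e^{\beta\tau}\rho r_V)^{\kappa_2-\kappa}\big)(\rho r_V)^{\kappa-1}.$$

Near the points $(\zeta_j,1)$ we have $\nabla\Psi(\zeta)=S(\zeta-\zeta_0)\ne0$. There the field in (13) converges uniformly, as $V\to\infty$ and $\tau\to-\infty$, to that of
$$\rho'=\beta(1-\rho),\qquad\zeta'=-\rho^{\kappa-1}G_0(S(\zeta-\zeta_0))-(\beta+i\Omega)\zeta/\rho .\tag{14}$$
For $\rho=1$ and $\xi=\zeta-\zeta_0$, the second equation is (11). The Jacobian of (14) is block triangular, so both points $(\zeta_j,1)$ are sinks.

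*Step 4: two solutions.* Apply Lemma 2.5 to these sinks, with small disjoint neighbourhoods $U_1,U_2$ and a common $\varepsilon$. Fix $V$ so large that $f$ is strongly convex and that, with $c_3$ replaced by $0$, the fields (13) and (14) differ by at most $\varepsilon/2$ on $U_1\cup U_2$. This choice depends only on $\kappa$.

For any given $c_3$, the two fields differ by at most $\varepsilon$ when $\tau\le\tau_0$, for a suitable $\tau_0$. So (13) has a solution in each $U_j$ on $(-\infty,\tau_0]$.

For each $t>0$ the map $(\zeta,\rho)\mapsto(z,y)$ is injective, and $y>0$. We thus obtain two solutions of (12) that are distinct and nonzero on $(0,e^{\tau_0}]$. Both are $O(t^\beta)$. Since the right-hand side of (12) is continuous, they extend to $C^1$ solutions with $x(0)=0$. ∎

Combining these results gives the main conclusion.

**Corollary 3.9.** *Let $n\ge3$, and fix $c_1,c_2,\kappa_1,\kappa_2$. The following are equivalent.*

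1. *System (3) has unique trajectories for all $A,B,\lambda$ satisfying (A) and all $v\in C^\infty$.*
2. *The same holds for all polynomial $v$.*
3. *$\kappa_1\notin\{\frac12,\frac23,\frac34,\dots\}$.*

*When these conditions hold, $C^\infty$ can be replaced by $\mathcal H^\sigma$ if and only if $\sigma>a$. Moreover, uniqueness holds for all such problems and all locally Lipschitz disturbances if and only if $\kappa_1<\frac12$.*

*Proof.* The uniqueness statements follow from Theorem 3.6(1). For the converses use Theorem 3.8, adding $\frac12|\cdot|^2$ in the remaining $n-3$ variables. The disturbance $t^av_0$ lies in $\mathcal H^\sigma$ for all $\sigma\le a$. It is a polynomial when $a$ is an integer, and it is locally Lipschitz when $\kappa_1\ge\frac12$. ∎

**Remark 1.** Branching is not confined to a special initial point. With the delayed disturbance $(t-T_{\max})_+^av_0$, every solution is at $x^*$ at time $T_{\max}$, by Proposition 2.3. In the example of Theorem 3.8, every initial point then has more than one trajectory.

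**Remark 2.** The values $\kappa_1=0.9$, $0.98$ and $0.99$ used in the experiments of [17] are all resonant, with $a=9$, $49$ and $99$. Those experiments have no disturbance and are not affected. By the next theorem, a counterexample with $\kappa_1$ close to $1$ must have $\delta$ close to $1$.

### 3.4 Arbitrary continuous disturbances

Consider the following condition on the constants in (A).

**(S)** For all $z\in\mathbb C$ with $|z|\le L$ and $\operatorname{Re}z\ge\mu_B$,
$$|1-\lambda z|+\operatorname{Re}\big(e^{i\alpha}(1-\lambda z)\big)\le2(1+\lambda\mu_A)\cos\alpha .$$

Since $|1-\lambda z|\le(1+\lambda\mu_A)\delta$, condition (S) holds whenever $\delta\le2\sqrt{\kappa_1}/(1+\kappa_1)$.

**Theorem 3.10.** *Fix numbers $\mu_A,\mu_B,L,\lambda$ satisfying the inequalities in (A), with $\mu_B\le L$.*

1. *If (S) holds, then (3) has unique trajectories for all operators with these constants and all continuous $v$.*
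2. *If (S) fails, there are linear operators on $\mathbb R^2$ with these constants, and a disturbance $v\in\mathcal H^a$, for which (3) has two solutions starting at $x^*$.*

*Proof.* Put $\theta=1+\lambda\mu_A$.

(1) For $x\ne y$, let $e,b,p$ be the vectors $x-y$, $B(x)-B(y)$ and $R(x)-R(y)$, each divided by $|x-y|$. Put
$$q=e-\lambda b,\qquad z=\langle b,e\rangle+i\,|b-\langle b,e\rangle e|.$$
Then $z$ is admissible in (S), and $|q|=|1-\lambda z|$. Cocoercivity of the resolvent says that $e-p$ lies in the ball with centre $q/(2\theta)$ and radius $|q|/(2\theta)$.

Write $p=|p|(\cos\psi\,e+\sin\psi\,e^\perp)$, where $e^\perp$ is a unit vector orthogonal to $e$. By (4) we may take $0\le\psi<\pi/2$. For $e'=\cos\alpha\,e-\sin\alpha\,e^\perp$ we have $\langle q,e'\rangle\le\operatorname{Re}(e^{i\alpha}(1-\lambda z))$. Hence (S) gives
$$\langle e-p,e'\rangle\le\frac{|q|+\langle q,e'\rangle}{2\theta}\le\cos\alpha=\langle e,e'\rangle .$$
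Thus $\cos(\psi+\alpha)\ge0$, which means $\langle p,e\rangle\ge\sin\alpha\,|p|$.

Integrating Lemma 2.2(1) along the segment from $R(y)$ to $R(x)$ shows that $G\circ R$ is monotone near $0$. The distance between two solutions cannot increase there, so there is no branching time.

(2) Let (S) fail at $z$. On the circle $|j-\frac1{2\theta}|=\frac1{2\theta}$, the maximum of $\operatorname{Re}(e^{i\alpha}(1-\lambda z)j)$ is the left-hand side of (S) divided by $2\theta$. This exceeds $\cos\alpha$, so a maximizer $j$ is nonzero and $\operatorname{Re}(1/j)=\theta$.

Let $A$ and $B$ be multiplication by $(j^{-1}-1)/\lambda$ and by $z$, respectively. These operators have the prescribed constants, and $R$ is multiplication by $M=1-j(1-\lambda z)$. We have $\operatorname{Re}(e^{i\alpha}M)<0$, while $\operatorname{Re}M>0$ by (4). Hence $\frac\pi2-\alpha<\arg M<\frac\pi2$, and Lemma 3.7 applies.

In (12), with $F=M$, take $v=t^{a+i\Omega}w$ and $x=t^{\beta+i\Omega}\xi(\log t)$. Since $M$ and $G_0$ commute with rotations, the equation for $\xi$ is (11) with an additional term $O(e^{\beta(\kappa_2-\kappa)\tau})$. Lemma 2.5 gives two solutions with $x(0)=0$, as in Step 4 above. ∎

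## 4 Discretization of the disturbed dynamical system

The forward Euler scheme for (3), with step $\gamma>0$, is
$$x_{l+1}=x_l+\gamma\big(v(l\gamma)-G(R(x_l))\big).\tag{15}$$
Its *polygon* is the piecewise linear function equal to $x_l$ at time $l\gamma$. Our results decide whether it has a limit that is stable under errors in the initial point.

**Theorem 4.1.**

1. *Suppose that (3) has only one solution $x$ on $[0,T]$ with a given initial value, as in Theorems 3.6 and 3.10(1). Then the polygons converge uniformly to $x$ on $[0,T]$ as $\gamma\to0$ and $x_0\to x(0)$.*
2. *Each of the two solutions in Theorem 3.8 is the uniform limit on $[0,T]$ of a sequence of polygons with $\gamma\to0$ and $x_0\to0$.*

*Proof.* (1) This is Peano's argument. Truncate the field outside a ball containing $x([0,T])$ in its interior. The polygons of the truncated field are equi-Lipschitz, and each of their limits solves the truncated equation. By uniqueness, a limit equals $x$ while it stays in the ball, and hence on all of $[0,T]$. So the polygons converge to $x$, and eventually the truncation does not affect them.

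(2) Let $x$ be either solution, and fix a small $s>0$. Since $x$ avoids $0$ on $[s,T]$, it is the only solution there through $(s,x(s))$. By (1), for a large integer $l$ and $\gamma=s/l$, the polygon started from $x(s)$ at time $s$ stays within $s$ of $x$ on $[s,T]$.

The map $E:x_0\mapsto x_l$ is continuous and moves points of the ball of radius $\frac12$ by $O(s)$, uniformly in $l$. Brouwer's theorem, applied to $x_0\mapsto x(s)+x_0-E(x_0)$, gives $x_0=O(s)$ with $E(x_0)=x(s)$. The polygon from this point is within $O(s)$ of $x$ on $[0,T]$. Now let $s\to0$. ∎

## 5 Applications

### 5.1 Application to COP

Consider $\min(f+\psi)$, where $\psi$ is proper, convex and lower semicontinuous, and $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. For $0<\lambda<2\mu/L^2$, assumption (A) holds and
$$R(x)=x-\operatorname{prox}_{\lambda\psi}(x-\lambda\nabla f(x)).$$
The example of Theorem 3.8 has $\psi=0$. Hence Corollary 3.9 remains true within this class, and even for unconstrained minimization. If $\psi=0$ and $f$ is twice differentiable at $x^*$, Theorem 3.6 gives uniqueness for all smooth disturbances and every $\kappa_1$.

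### 5.2 Application to MVIP and VIP

Take $A=\partial\psi$ and let $B$ be $\mu$-strongly monotone and $L$-Lipschitz, with $\lambda$ as above. This class contains the previous one, so Corollary 3.9 holds for it too. The same is true for VIPs, where $\psi$ is the indicator function of a closed convex set $\mathcal K$.

Suppose that $\mathcal K$ is a box, $B$ is differentiable at $x^*$, and $B_i(x^*)\ne0$ whenever $x_i^*$ is at a bound. The projection onto $\mathcal K$ is then affine near $x^*-\lambda B(x^*)$, so $R$ is differentiable at $x^*$. For these problems, smooth disturbances preserve uniqueness at the resonant exponents as well.

### 5.3 Application to moving problems

Replace $A$ and $B$ by $A(\cdot-p(t))$ and $B(\cdot-p(t))$. The residual becomes $R(x-p(t))$, and $x-p$ solves (3) with $v=-\dot p$. For non-resonant $\kappa_1$, the tracking trajectory is therefore unique whenever $p\in\mathcal H^s$ with $s>1/(1-\kappa_1)$. For $\kappa_1=\frac12$, a uniformly accelerated problem can have several tracking trajectories.

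## 6 An explicit illustration

**Example 1.** On $\mathbb C$ take $A=0$, $B(x)=(\frac1{20}+i)x$, $\lambda=\frac1{100}$, $c_1=10$ and $\kappa_1=\frac12$. The parameters $c_2>0$ and $\kappa_2>1$ are arbitrary. Then (A) holds, and (3) has the form (12) with $F=B$. Consider the Lipschitz disturbance
$$v(t)=\frac t{200}\,e^{-40.2\,i\log t},\qquad v(0)=0.$$

In (11) we have $\beta+i\Omega=2-40.2i=(-40-4i)(\frac1{20}+i)$. Put $u=B(\xi)$ and $s=|u|^{1/2}$. The equilibria solve $u(s^{-1}-40-4i)=\frac1{200}$. They correspond to the positive roots of
$$q(s):=s^2\big((1-40s)^2+16s^2\big)=2.5\cdot10^{-5}.$$

The polynomial $q$ has two positive critical points, with $q(1/80)>3.9\cdot10^{-5}$ and $q(1/40)=6.25\cdot10^{-6}$. So there are three simple positive roots. The Jacobian of $u\mapsto u(|u|^{-1/2}-40-4i)$ has the sign of $q'(s)$. Hence the smallest and largest roots give sinks.

By Lemma 2.5, two solutions leave $x^*=0$. For the same problem, every $C^1$ disturbance gives unique trajectories, by Theorem 3.6(3).

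## 7 Conclusion

Uniqueness for the disturbed fixed-time forward-backward system is governed by the number $a=\kappa_1/(1-\kappa_1)$. When $a$ is not an integer, it is the exact regularity threshold for the disturbance. When $a$ is an integer, even polynomial disturbances can cause branching, although not if the residual is differentiable at the solution. Condition (S) describes exactly when continuity of the disturbance is enough.

Our polynomial example is three-dimensional, and its Hessian oscillates near the minimizer. We do not know whether smooth disturbances can cause branching at resonant exponents in dimension two, or for piecewise affine residuals.

## References

[1] A. Bernard, A. El Kharroubi, Régulations déterministes et stochastiques dans le premier «orthant» de $\mathbb R^n$. *Stochastics Stochastics Rep.* 34 (1991).

[2] S. P. Bhat, D. S. Bernstein, Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.* 38 (2000).

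[3] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12 (1999).

[4] P. Colli, A. Visintin, On a class of doubly nonlinear evolution equations. *Comm. Partial Differential Equations* 15 (1990).

[5] F. Colombini, E. Jannelli, S. Spagnolo, Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 10 (1983).

[6] M. N. Dao, H. M. Phan, Adaptive Douglas–Rachford splitting algorithm for the sum of two operators. *SIAM J. Optim.* 29 (2019).

[7] T. D. Drivas, A. A. Mailybaev, 'Life after death' in ordinary differential equations with a non-Lipschitz singularity. *Nonlinearity* 34 (2021).

[8] A. Fukuma, M. Matsubara, Jump resonance criteria of nonlinear control systems. *IEEE Trans. Automat. Control* 11 (1966).

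[9] K. Garg, M. Baranwal, R. Gupta, M. Benosman, Fixed-time stable proximal dynamical system for solving MVIPs. *IEEE Trans. Automat. Control* 68 (2023); arXiv:1908.03517.

[10] K. Garg, D. Panagou, Fixed-time stable gradient flows: applications to continuous-time optimization. *IEEE Trans. Automat. Control* 66 (2021).

[11] V. K. Khan, A time-varying coefficient-based fixed-time neurodynamic approach for generalized monotone inclusion problems and its applications. arXiv:2610.05142 (2026).

[12] V. K. Khan, V. K. Varshney, M. K. Ahmad, Fixed-time convergence of time-varying neurodynamic systems for mixed variational inequalities. arXiv:2605.00002 (2026).

[13] C. Orrieri, L. Scarpa, U. Stefanelli, Weak stability by noise for approximations of doubly nonlinear evolution equations. arXiv:2507.17331 (2025).

[14] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57 (2012).

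[15] E. K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.* 194 (2022).

[16] D. E. Stewart, Uniqueness for solutions of differential complementarity problems. *Math. Program.* 118 (2009).

[17] N. V. Tran, L. T. T. Hai, T. V. An, P. T. Vuong, A fixed-time stable forward-backward dynamical system for solving generalized monotone inclusions. arXiv:2407.08139 (2024).
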